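# OPTIMAL ACCELERATION OF THE BREGMAN BALL-PICARD METHOD FOR MONOTONE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With balls of radius $t$, the Bregman Ball-Picard Method of El Amri and Moudafi reaches a zero of a maximal monotone operator in about $n=R/t$ steps, where $R$ bounds the initial Bregman distance to a zero. Its iterates can need order $n$ steps just to reduce the restricted gap by a constant factor. We give two faster methods, for Legendre kernels in finite dimension (or in reflexive spaces, under Fréchet differentiability) and operators with a zero in the interior of the kernel's domain. Put $L=\log(1+n/\varepsilon)$. The first method places an anchor inside the implicit step. It keeps the original finite-termination guarantee and reduces the gap by the factor $\varepsilon$ in $O(\sqrt{nL})$ steps. The second uses only the original steps, with moved centers and implicitly selected radii at most $t$. It needs $O(\gamma^{1/4}n^{3/4}\sqrt L)$ steps under a scaling condition with constant $\gamma$, which holds for powers of norms centered at the starting point and for the entropy on the simplex. For $\varepsilon\le n^{-2}$, both bounds, truncated at $n$, are optimal up to absolute constants among deterministic methods using the respective steps, in the worst case over kernels and dimensions.

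**Keywords.** Bregman distance, monotone inclusion, ball-proximal method, anchoring, oracle complexity.

## 1. Introduction

The Ball-Proximal Point Method of Gruntkowska, Li, Rane and Richtárik [7] minimizes a convex function over a ball around the current point, and Moudafi [11] carried it over to fixed-point problems. El Amri and Moudafi [6] then considered, for a maximal monotone operator $A$ with Bregman resolvent $J_\lambda$, the iteration
$$x_{k+1}\in\operatorname{Fix}\big(\Pi_{B_{t_k}(x_k)}\circ J_\lambda\big),\tag{1.1}$$
in which the ball and the projection are those of a Bregman distance $D$. Their main result [6, Theorem 3.3] gives $D(x^*,x_{k+1})\le D(x^*,x_k)-t_k$ for every zero $x^*$, as long as the ball contains no zero. If $D(x^*,x_0)\le R$ and $t_k\equiv t$, this yields termination within $\lceil n\rceil$ steps, where $n=R/t$.

More is known for minimization over norm balls. Richtárik and Li [14] show that the Euclidean method reduces the objective gap by a factor $\varepsilon$ in $O(\sqrt{n\log(1/\varepsilon)})$ steps. Carmon et al. [4] obtain the optimal Euclidean order $n^{1/3}$, up to logarithms, by moving the centers, and [5] treats $\ell_p$ norms. These arguments use function values, and the estimate of [14] fails for monotone operators (Section 7). For smooth monotone inclusions in Euclidean space, anchoring gives optimal higher-order methods [9, 16], but these rely on Taylor models and on the Euclidean structure.

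We ask how many Bregman ball steps a monotone inclusion requires. Accuracy is measured by the restricted gap (2.3), relative to its initial value, and $L=\log(1+n/\varepsilon)$. Under the standing assumption (H0) of Section 2, the answer has three parts.

First, if an anchor is inserted in (1.1), then $O(\sqrt{nL})$ steps suffice, with no symmetry, strong convexity or conditioning assumption on the kernel. The termination criterion of [6] is retained for arbitrary radii (Theorem 3.1).

Second, if (1.1) is left unchanged and only the centers and the radii $t_k\le t$ are adapted, then $O(\gamma^{1/4}n^{3/4}\sqrt L)$ steps suffice under a scaling condition (H$_\gamma$) (Theorem 4.1).

Third, for $\varepsilon\le n^{-2}$, both bounds, truncated at $n$, are optimal for deterministic methods in the worst case over kernels and dimensions (Theorem 5.1).

The curve followed by the first method goes back to Browder [3], and anchoring to Halpern [8]. The averaging of large proximal steps is in the spirit of [10, 13], and the lower bound uses a resisting oracle [12]. To our knowledge, the two optimal rates for Bregman balls, the potential (4.5) and the hard instance are new.

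## 2. Preliminaries

Let $X$ be a real reflexive Banach space, $h$ a Legendre function on $X$ [1], and $U=\operatorname{int}\operatorname{dom}h$. For $x\in U$ write
$$D(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle,\qquad B_t(x)=\{y:D(y,x)\le t\}.$$
Let $\Pi_B(w)$ be the minimizer of $D(\cdot,w)$ over $B$, and let $J_s=(\nabla h+sA)^{-1}\circ\nabla h$. Constraints are regarded as part of $A$.

### 2.1. Standing assumptions

Fix $\lambda>0$ and $x_0\in U$, and put $g=D(\cdot,x_0)$ and $Z=A^{-1}(0)$. For $u,v\in U$ and $\beta\in[0,1]$, let
$$[u,v]_\beta=\nabla h^*\big((1-\beta)\nabla h(u)+\beta\nabla h(v)\big).$$
This point minimizes $(1-\beta)D(\cdot,u)+\beta D(\cdot,v)$.

- **(H0)** *Throughout.* The functions $h$ and $h^*$ are Fréchet differentiable on the interiors of their domains (this is automatic in finite dimension). The operator $A$ is maximal monotone, and some $x^*\in Z\cap U$ satisfies $g(x^*)\le R$, where $R>0$.
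- **(H$_\gamma$)** *For Theorem 4.1.* There is $\gamma\ge1$ such that $D(w,[w,x_0]_\theta)\le\gamma\theta^2g(w)$ for all $w\in U\cap\operatorname{dom}A$ and $\theta\in[0,1]$.

We use the following standard consequences of (H0); see [1, 2]. We have $\operatorname{dom}\partial h=U$, and $\nabla h$ is a homeomorphism from $U$ onto $\operatorname{int}\operatorname{dom}h^*$ with inverse $\nabla h^*$. For $x\in U$, the sublevel sets of $D(\cdot,x)$ are bounded, and $\nabla h$ is bounded on those of $D(x,\cdot)$. Each of $D(y_j,x)\to0$ and $D(x,y_j)\to0$ implies $y_j\to x$ in norm.

The Lagrange multiplier rule, with Slater point $x$, gives for $t>0$
$$z=\Pi_{B_t(x)}(w)\iff z=[w,x]_\beta\ \text{ for some }\beta\in[0,1),\quad D(z,x)\le t,\quad\beta\,(t-D(z,x))=0.\tag{2.1}$$

**Definition 2.1.** An *anchored step* with center $x\in U$, radius $t\ge0$ and parameter $\theta\in[0,1)$ is a solution $z\in U$ of
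$$z=\Pi_{B_t(x)}\big(J_\lambda[z,x_0]_\theta\big).\tag{2.2}$$
For $\theta=0$ this is the step (1.1), which we call a *plain step*.

As in [13], we measure accuracy by the restricted gap
$$\operatorname{gap}(x)=\sup\{\langle b,x-y\rangle:\ b\in Ay,\ g(y)\le R\}.\tag{2.3}$$
It is nonnegative, finite on $\operatorname{dom}A$, and zero on $Z$. Whenever a single radius $t$ is fixed, we write
$$n=R/t,\qquad L=\log(1+n/\varepsilon),$$
and assume $n\ge2$ and $0<\varepsilon\le1$. In particular $L>1$.

### 2.2. The resolvent curve and the plain step

**Lemma 2.2.** *Let $x\in U$ and $\phi=D(\cdot,x)$.*

(i) *For $s>0$, the point $w_s=J_sx\in U$ is well defined, and $D(v,w_s)\le\phi(v)-\phi(w_s)$ for all $v\in Z\cap\operatorname{dom}h$.*

(ii) *For $s,s'>0$, $\ D(w_{s'},w_s)\le(1-s/s')\big(\phi(w_{s'})-\phi(w_s)\big)$.*

(iii) *The curve $s\mapsto w_s$ is continuous. As $s\to\infty$, it converges in norm to a point of $Z\cap U$ that minimizes $\phi$ over $Z$.*

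*Proof.* (i) The operator $T=\partial\phi+sA$ is maximal monotone, since $\operatorname{dom}A$ meets the interior of $\operatorname{dom}\partial\phi$ [15, Theorem 1]. For $\xi\in Tw$ we have $\langle\xi,w-x^*\rangle\ge\phi(w)-\phi(x^*)$, which is positive outside a bounded set. A maximal monotone operator with this property has a zero [15, Proposition 2]. The zero is unique because $\nabla h$ is strictly monotone. Since $-\nabla\phi(w_s)/s\in Aw_s$,
$$0\le\langle\nabla\phi(w_s),v-w_s\rangle=\phi(v)-\phi(w_s)-D(v,w_s).$$

(ii) Put $\Delta=\phi(w_{s'})-\phi(w_s)$. By monotonicity and convexity,
$$\frac{\Delta-D(w_{s'},w_s)}s=\frac{\langle\nabla\phi(w_s),w_{s'}-w_s\rangle}s\ge\frac{\langle\nabla\phi(w_{s'}),w_{s'}-w_s\rangle}{s'}\ge\frac\Delta{s'}.$$

(iii) By (i), $\phi(w_s)$, $w_s$ and $\nabla h(w_s)$ are bounded. By (ii), the curve is therefore continuous, and $\phi(w_s)$ is nondecreasing. Let $\bar w$ be the weak limit of $w_s$ along some sequence $s\to\infty$. Since $\nabla\phi(w_s)/s\to0$, we have $\bar w\in Z$. Lower semicontinuity and (i) give $\phi(\bar w)\le\lim\phi(w_s)\le\inf_Z\phi$, and then (i) gives $D(\bar w,w_s)\to0$. Any weak cluster point $p$ of $\nabla h(w_s)$ thus satisfies $h(\bar w)+h^*(p)\le\langle p,\bar w\rangle$. Hence $\bar w\in\operatorname{dom}\partial h=U$, and $w_s\to\bar w$. □

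**Proposition 2.3.** *Let $x\in U$ and $t>0$, and put $z_s(x)=[J_sx,x]_{\lambda/s}$ for $s\ge\lambda$.*

(i) *We have $J_\lambda z_s(x)=J_sx$, and $z_s(x)$ is a plain step of radius $D(z_s(x),x)\le D(J_sx,x)$. Every plain step $z\notin Z$ of radius $t$ equals $z_s(x)$ for some $s>\lambda$ and satisfies $D(z,x)=t$.*

(ii) *A plain step of radius $t$ exists. For $v\in Z\cap\operatorname{dom}h$, iteration (1.1) started at $x$ with radius $t$ reaches $Z$ within $\max\{1,\lceil D(v,x)/t\rceil\}$ steps, whichever solutions are selected.*

*Proof.* (i) If $z=[w,x]_\beta$ with $\beta>0$, then $\nabla h(z)-\nabla h(w)=\beta(\nabla h(x)-\nabla h(w))$. So $w=J_\lambda z$ if and only if $w=J_{\lambda/\beta}x$. The minimizing property of $[w,x]_\beta$ gives $D(z,x)\le D(w,x)$. Now apply (2.1), noting that $\beta=0$ means $z=J_\lambda z\in Z$.

(ii) The function $s\mapsto D(z_s(x),x)$ is continuous and vanishes at $\lambda$. If it takes the value $t$, part (i) gives a step. Otherwise $\lim z_s(x)=\lim J_sx$ lies in $Z\cap B_t(x)$ and is a step.

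For the count, we recover the decrease inequality of [6]. Let $z\notin Z$ be a step and $w=J_\lambda z$. By Lemma 2.2(i),
$$\langle\nabla h(w)-\nabla h(z),v-z\rangle=D(v,z)-D(v,w)+D(z,w)\ge0.\tag{2.4}$$
The vector $\nabla h(z)-\nabla h(x)$ is a positive multiple of $\nabla h(w)-\nabla h(z)$. Hence
$$D(v,x)=D(v,z)+t+\langle\nabla h(z)-\nabla h(x),v-z\rangle\ge D(v,z)+t.$$
As $D(v,z)>0$, a run of $k\ge1$ steps outside $Z$ forces $kt<D(v,x)$. □

Both of our methods begin with a plain step of radius $t_0$ at $x_0$, and stop if it returns a zero. Otherwise this step provides $s_0>\lambda$, the point $w_0=J_{s_0}x_0$, and $a_0=-\nabla g(w_0)/s_0\in Aw_0$, with $t_0\le g(w_0)\le R$. Consequently
$$\operatorname{gap}(x_0)\ge\langle a_0,x_0-w_0\rangle\ge t_0/s_0.\tag{2.5}$$

## 3. The Anchored Bregman Ball-Picard Method

Let $\bar x=\lim_{\mu\to\infty}J_\mu x_0$, the Bregman projection of $x_0$ onto $Z$, and let $(t_k)$ be positive radii.

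**Method I.** After the initial step, put $\mu_1=s_0$ and $x_1=w_0$. For $k\ge1$, choose $\mu_{k+1}>\mu_k$ such that
$$x_{k+1}=J_{\mu_{k+1}}x_0\quad\text{satisfies}\quad D(x_{k+1},x_k)=t_k.$$
If no such value exists, put $x_{k+1}=\bar x$ and stop.

Each iteration is one anchored step with center $x_k$ and radius $t_k$. Indeed, by Proposition 2.3(i), $x_{k+1}$ is a fixed point of $J_\lambda[\cdot,x_0]_\theta$ for $\theta=\lambda/\mu_{k+1}$, and it lies in the ball. In the stopping case, $\bar x$ lies in the ball by continuity, and $\theta=0$. Section 6 gives a variant in which $\theta$ is prescribed.

**Theorem 3.1.** *Assume (H0), and suppose that Method I has not stopped in its first $N\ge1$ steps. Then:*

(i) *For every $v\in Z\cap\operatorname{dom}h$, $\ D(v,x_N)\le D(v,x_0)-\sum_{k<N}t_k$. In particular, $x_N=\bar x$ if $\sum_{k<N}t_k\ge\inf_Zg$.*

(ii) *We have*
$$\operatorname{gap}(x_N)\le\frac R{t_0}\exp\Big(-\frac1R\Big(\sum_{k=1}^{N-1}\sqrt{t_k}\Big)^2\Big)\operatorname{gap}(x_0).$$

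*If $\sum_k\sqrt{t_k}=\infty$, the method stops at a zero or converges in norm to $\bar x$. If $t_k\equiv t$, it reaches a point with gap at most $\varepsilon\operatorname{gap}(x_0)$ within $\min\{\lceil n\rceil,\,1+\lceil\sqrt{nL}\rceil\}$ steps.*

*Proof.* Put $\Delta_k=g(x_{k+1})-g(x_k)$. For $k\ge1$, Lemma 2.2(ii) gives
$$t_k\le(1-\mu_k/\mu_{k+1})\Delta_k\le\Delta_k\min\{1,\log(\mu_{k+1}/\mu_k)\}.$$
Hence $\sum_{k<N}t_k\le g(x_N)\le R$, and (i) follows from Lemma 2.2(i). By the Cauchy–Schwarz inequality,
$$\Big(\sum_{k=1}^{N-1}\sqrt{t_k}\Big)^2\le R\log(\mu_N/s_0).\tag{3.1}$$
Let $a=-\nabla g(x_N)/\mu_N\in Ax_N$. If $b\in Ay$ and $g(y)\le R$, then
$$\langle b,x_N-y\rangle\le\langle a,x_N-y\rangle\le\frac{g(y)-g(x_N)}{\mu_N}\le\frac R{\mu_N}.\tag{3.2}$$
Together with (2.5) and (3.1), this proves (ii). If $\sum\sqrt{t_k}=\infty$ and the method never stops, then (3.1) gives $\mu_N\to\infty$, so $x_N\to\bar x$. The last assertion follows from (i) and (ii). □

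## 4. Acceleration with Plain Steps

We now keep (1.1) as it is and apply the anchor between steps. Assume (H$_\gamma$), and put
$$\eta=\frac1{2\sqrt{\gamma n}},\qquad\delta=\sqrt L\,(\gamma/n)^{1/4}.$$

**Method II** (for $\delta\le\frac12$). After the initial step with $t_0=t$, put $x_1=w_0$ and $M_1=\max\{s_0,\lambda/\eta\}$. For $k\ge1$, take a plain step $z_{s_k}(x_k)$ such that
$$\lambda\le s_k\le\eta M_k,\qquad D(z_{s_k}(x_k),x_k)\le t,\ \text{ with equality unless }s_k=\eta M_k.\tag{4.1}$$
With $w_k=J_\lambda z_{s_k}(x_k)=J_{s_k}x_k$, set
$$\theta_k=\frac{(1-\delta)s_k}{M_k+s_k},\qquad x_{k+1}=[w_k,x_0]_{\theta_k},\qquad M_{k+1}=M_k+\delta s_k.\tag{4.2}$$
Stop at the first $N$ with $M_{N+1}\ge(1+n/\varepsilon)M_1$. Return the weighted mean $\hat x$ of $w_0,\dots,w_N$, with weights $\omega_i=s_i\prod_{j=\max\{i,1\}}^N(1-\theta_j)$.

A step satisfying (4.1) exists by continuity in $s$. The method stops because $M_{k+1}\ge M_k+\delta\lambda$.

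**Theorem 4.1.** *Assume (H0) and (H$_\gamma$). If $\delta\le\frac12$, Method II returns $\hat x$ with $\operatorname{gap}(\hat x)\le\varepsilon\operatorname{gap}(x_0)$ after at most $2+15\delta n$ steps. Consequently, for every value of $\delta$, this accuracy can be reached with at most*
$$\min\big\{\lceil n\rceil,\ 2+15\,\gamma^{1/4}n^{3/4}\sqrt L\big\}$$
*plain steps of radius at most $t$.*

*Proof.* Iteration (1.1) needs at most $\lceil n\rceil$ steps, and this is the smaller bound when $\delta>\frac12$. So let $\delta\le\frac12$, and assume that the initial step did not return a zero. Then $\eta\le\gamma\eta\le\frac12$. With $\rho_k=s_k/M_k$, we have $\rho_k/3\le\theta_k\le\rho_k\le\eta$.

*Step 1: a potential.* Let $a_k=(\nabla h(x_k)-\nabla h(w_k))/s_k\in Aw_k$. We define finitely supported measures $\pi_k$ on the graph of $A$. The measure $\pi_1$ has mass $s_0$ at $(w_0,a_0)$ and mass $M_1-s_0$ at $(x^*,0)$. To obtain $\pi_{k+1}$, add mass $s_k$ at $(w_k,a_k)$ to $\pi_k$ and multiply the result by $1-\theta_k$. By (4.2), $\pi_k$ has total mass $M_k$. Put
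$$\Psi_k(x)=g(x)+\int\langle a,x-w\rangle\,d\pi_k(w,a),\qquad G_k=\frac1{M_k}\int g(w)\,d\pi_k(w,a).$$
Since $\nabla g(x_{k+1})=(1-\theta_k)(\nabla g(x_k)-s_ka_k)$, induction gives $\nabla g(x_k)=-\int a\,d\pi_k$. Thus $\Psi_k=\psi_k+D(\cdot,x_k)$, where $\psi_k=\min\Psi_k$.

Monotonicity yields two upper bounds:
$$\psi_k\le R,\qquad\psi_k\le G_k.\tag{4.3}$$
The first follows from $\Psi_k(x^*)\le g(x^*)$. For the second, the mean of $\Psi_k(w')$ with respect to $\pi_k/M_k$ equals
$$G_k-\frac1{2M_k}\iint\langle a-a',w-w'\rangle\,d\pi_k\,d\pi_k\le G_k.$$

Put $d_k=D(w_k,x_k)$ and $e_k=D(w_k,x_{k+1})$. Evaluating the identity $\Psi_{k+1}=\theta_kg+(1-\theta_k)(\Psi_k+s_k\langle a_k,\cdot-w_k\rangle)$ at $w_k$ gives
$$\psi_{k+1}=(1-\theta_k)(\psi_k+d_k)+\theta_kg(w_k)-e_k.\tag{4.4}$$
Moreover, $(1-\delta)(G_{k+1}-G_k)=\theta_k(g(w_k)-G_k)$. The potential $V_k=(1-\delta)G_k-\psi_k$ therefore satisfies
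$$V_{k+1}=V_k-\theta_k(G_k-\psi_k)-(1-\theta_k)d_k+e_k,\qquad-\delta R\le V_k\le G_k-\psi_k,\tag{4.5}$$
where the lower bound comes from (4.3).

*Step 2: the errors.* By (H$_\gamma$),
$$e_k\le\gamma\eta\,\theta_kg(w_k)\le\tfrac12\theta_kg(w_k).$$
Since $\psi_1=g(w_0)$, equation (4.4) shows that $\psi_k\ge0$ for all $k$. It also gives $\frac12\theta_kg(w_k)\le\psi_{k+1}-\psi_k+\theta_kR$. With $S=\sum_{k=1}^N\rho_k$, we obtain $\sum_{k=1}^Ne_k\le2\gamma\eta R(1+S)$.

Next, $\log(M_{k+1}/M_k)=\log(1+\delta\rho_k)\ge\frac45\delta\rho_k$, while $\log(M_N/M_1)<L$. As $L/\delta\ge2$, it follows that
$$S\le\eta+\frac{5L}{4\delta}\le\frac{3L}{2\delta},\qquad\sum_{k=1}^Ne_k\le\frac{4\gamma\eta RL}\delta.\tag{4.6}$$

*Step 3: the initial phase.* We claim that there is $m\le N+1$ with
$$m-1\le1+\frac1{\delta\eta},\qquad V_m\le2\delta R+\sum_{k<m}e_k.\tag{4.7}$$
If $M_1=s_0$, then $V_1\le G_1-\psi_1=0$, and we take $m=1$. Otherwise $M_1=\lambda/\eta$, and we let $m$ be the first index with $M_m\ge2M_1$. The bound on $m$ follows from $s_k\ge\lambda$. Also,
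$$\sum_{k<m}\theta_k\ge\frac13\sum_{k<m}\rho_k\ge\frac{\log2}{3\delta}.$$
By (4.5), $V_{k+1}\le(1-\theta_k)V_k+e_k$, and $V_1\le R$. Since $\exp(-\log2/(3\delta))\le2\delta$, the claim follows.

*Step 4: the count.* Summing (4.5) from $m$ to $N$, and using (4.3), (4.6) and (4.7), we get
$$\frac12\sum_{k=m}^Nd_k\le3\delta R+\frac{4\gamma\eta RL}\delta.$$
By (4.1) and Proposition 2.3(i), every step has $d_k\ge t$ or $\rho_k=\eta$. There are at most $S/\eta$ steps of the second kind. The total number of steps, including the initial one, is therefore at most
$$2+\frac1{\delta\eta}+\frac{3L}{2\delta\eta}+6\delta n+\frac{8\gamma\eta nL}\delta\le2+\frac{9L\sqrt{\gamma n}}\delta+6\delta n=2+15\delta n.$$

*Step 5: the accuracy.* The weights satisfy $W=\sum_i\omega_i\ge M_{N+1}-M_1\ge ns_0/\varepsilon$. If $b\in Ay$ and $g(y)\le R$, then
$$W\langle b,\hat x-y\rangle\le\sum_i\omega_i\langle a_i,w_i-y\rangle=g(y)-\Psi_{N+1}(y)\le R,\tag{4.8}$$
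because $\psi_{N+1}\ge0$. Hence $\operatorname{gap}(\hat x)\le\varepsilon t/s_0$, and (2.5) completes the proof. □

**Example 4.2.** (a) Let $h=\frac1\alpha\|\cdot-x_0\|^\alpha$ with $\alpha>1$, for any norm such that $h$ is Legendre and (H0) holds. Put $\nu=\alpha/(\alpha-1)$. By homogeneity,
$$D(w,[w,x_0]_\theta)=\frac\alpha\nu\big((1-\theta)^\nu-1+\nu\theta\big)g(w)=\nu\theta^2g(w)\int_0^1(1-\xi)(1-\xi\theta)^{\nu-2}d\xi.$$
So (H$_\gamma$) holds with $\gamma=\max\{1,\nu/2\}$. In particular, $\gamma=1$ for squared norms.

(b) Let $h(x)=\sum_i(x_i\log x_i-x_i)$ on $\mathbb R^d_+$, let $\operatorname{dom}A$ lie in the unit simplex, and let $x_0$ be its barycenter. Put $f(l)=(e^{-l}-1+l)/l^2$. Coordinate $i$ contributes $w_i\theta^2l^2f(\theta l)$ to $D(w,[w,x_0]_\theta)$, where $l=\log(dw_i)\le\log d$. The function $f$ is decreasing, $f(0)=\frac12$, and $f(l)\ge1/(2+l)$ for $l\ge0$. So (H$_\gamma$) holds with $\gamma=1+\frac12\log d$.

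## 5. Both Rates Are Optimal

An *anchored query* at $y\in U$ returns all triples $(\theta,z,w)$ in which $z$ is an anchored step with center $y$, parameter $\theta$ and radius at most $t$, and $w=J_\lambda[z,x_0]_\theta$. A *plain query* returns all such triples with $\theta=0$. A deterministic method knows $h,x_0,\lambda,R,t,\varepsilon$, chooses each center as an arbitrary function of the previous answers, and finally returns an arbitrary point. Method I with $t_k\equiv t$ uses one anchored query per step, and Method II uses one plain query per step.

**Theorem 5.1.** *Let $n\ge2$, $\gamma\ge1$, $\lambda>0$, $0<\varepsilon\le n^{-2}$ and $\ell=\log(1/\varepsilon)$. Put*
$$\Lambda=\begin{cases}\min\{n,\sqrt{n\ell}\}&\text{for anchored queries,}\\ \min\{n,\gamma^{1/4}n^{3/4}\sqrt\ell\}&\text{for plain queries,}\end{cases}$$
*and let $0\le N\le\Lambda/200-6$. There is a Legendre kernel on a finite-dimensional space with the following property, for $x_0=0$, $R=2$ and $t=2/n$. For every deterministic method making $N$ queries, there is an operator $A$ satisfying (H0) and (H$_\gamma$) on which the output $\hat x$ has $\operatorname{gap}(\hat x)>\varepsilon\operatorname{gap}(x_0)$.*

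In this range $\ell\le L\le2\ell$, so the theorem matches Theorems 3.1 and 4.1 up to absolute constants.

### 5.1. The instance

The assumption on $N$ forces $n\ge1200$. We may assume $\gamma\le n$, since replacing a larger $\gamma$ by $n$ does not change $\Lambda$. Put
$$K=\lfloor\Lambda/100\rfloor\ge2N+12,\qquad\zeta=\min\Big\{\frac14,\frac\ell{8K}\Big\},\qquad\sigma=\frac{16}{\sqrt{\gamma n}}<\frac12.$$
Substituting each of the two possible values of $\zeta$ gives
$$t\le\zeta,\qquad Kt\le\frac1{50},\qquad\begin{cases}6Kt\le\zeta&\text{(anchored case)},\\ 6\sigma Kt\le\zeta/4&\text{(plain case)}.\end{cases}\tag{5.1}$$

*The kernel.* Let $X=(\mathbb R^K)^K$, with blocks $x^{(i)}$ of Euclidean length $|x^{(i)}|$, and let $\|x\|=(\sum_i|x^{(i)}|^r)^{1/r}$. Choose $r>1$ so close to $1$ that
$$(\zeta/(2K))^{r-1}\ge\tfrac12,\qquad\sum_i|x^{(i)}|\le(1+t/8)\|x\|\quad\text{for all }x.\tag{5.2}$$
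Let $h=\|\cdot\|^\alpha/\alpha$, where $\alpha\in(1,2]$ is conjugate to $\nu=2\gamma$. This is a Legendre function, and (H$_\gamma$) holds by Example 4.2. With $P=\|\nabla h(w)\|_*=\|w\|^{\alpha-1}$ and $Q=\|\nabla h(y)\|_*$, we have
$$D(w,y)=\int_P^Q(\xi^{\nu-1}-P^{\nu-1})\,d\xi+\big(Q\|w\|-\langle\nabla h(y),w\rangle\big),\tag{5.3}$$
and both terms are nonnegative.

There is $\beta_0>0$, depending only on $h$ and $t$, such that
$$\|w\|\le2,\quad0\le\beta<\beta_0,\quad D([w,y]_\beta,y)\le t\quad\Longrightarrow\quad D(w,y)\le2t.\tag{5.4}$$
Indeed, for $\beta\le\frac12$ the point $z=[w,y]_\beta$ has $\|\nabla h(z)\|_*\le2+Q/2$. So (5.3), applied to $D(z,y)\le t$, bounds $Q$. The claim then follows from uniform continuity on compact sets.

*The operator.* Fix $0<c_0<\beta_0\zeta/(2K\lambda)$. Put $c_1=c_0/(20K)$ and $c_{i+1}=(1-2\zeta)c_i$ for $i\ge1$. On the simplex $\Sigma=\{u\in\mathbb R^K:1\ge u_1\ge\dots\ge u_K\ge0\}$, with the conventions $u_0=1$ and $u_{K+1}=0$, define
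$$F_i(u)=c_iu_{i+1}-c_{i-1}(u_{i-1}-\zeta),\qquad1\le i\le K.$$
The linear part of $F$ is skew-symmetric, so $F$ is monotone. Telescoping gives
$$\sum_{i\ge k}F_i(u)u_i=-c_{k-1}u_{k-1}u_k+\zeta\sum_{i\ge k}c_{i-1}u_i.$$
Since $c_{i+1}\le(1-2\zeta)c_i$ for all $i\ge0$, we deduce that for $u\in\Sigma$,
$$c_{k-1}u_k(\zeta-u_{k-1})\le\sum_{i\ge k}F_i(u)u_i\le c_{k-1}u_k(\tfrac12-u_{k-1}).\tag{5.5}$$

Put $l_1=1$ and $l_i=1/K$ for $i\ge2$. Given unit vectors $\mathbf e_1,\dots,\mathbf e_K\in\mathbb R^K$, let $Eu=(l_iu_i\mathbf e_i)_i\in X$. Define $A$, with domain $E\Sigma$, by
$$a\in A(Eu)\iff E^{\mathsf T}a\in F(u)+N_\Sigma(u).$$
This is a monotone affine map plus the normal cone of $E\Sigma$, so it is maximal monotone. On $E\Sigma$ we have $\|w\|\le2$ and $h(w)\le2=R$.

The vertices of $\Sigma$ are the vectors $v^j$, $0\le j\le K$, consisting of $j$ ones followed by zeros. By (5.5),
$$\langle F(v^K),v^j-v^K\rangle\ge c_j/2\qquad(j<K).\tag{5.6}$$
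Hence $Ev^K$ is a zero of $A$, and by monotonicity it is the only one. In particular, (H0) holds.

### 5.2. A query reveals at most two new blocks

**Lemma 5.2.** *Let $1\le m\le K-3$, and suppose that $y^{(i)}\perp\mathbf e_i$ for all $i>m$. Then every $w=Eu$ returned by a query at $y$ has $u_{m+3}=0$.*

*Proof.* Let $P,Q$ be as in (5.3), and put $p=E^{\mathsf T}\nabla h(w)$ and $q=E^{\mathsf T}\nabla h(y)$. We may assume $w\ne0$. Then
$$p_i=l_iP\,(l_iu_i/\|w\|)^{r-1}\in[0,l_iP],\qquad q_i\le l_iQ,\qquad q_i=0\ \text{ for }i>m.$$

*Step 1: the shape of the ball.* We show that if $D(w,y)\le2t$ and $u_1=1$, then
$$P\ge1,\qquad Q\ge(1-\sigma)P,\qquad\sum_i(l_iQ-q_i)u_i\le3t,\qquad u_{m+1}\le6Kt<1.\tag{5.7}$$
Here $1\le\|w\|\le2$, so $1\le P\le2$. If $Q>P$, the integral in (5.3) is at least $(Q-P)^2/2$. Hence $Q\le3$ in all cases. If $Q=(1-\tau)P$ with $\tau>0$, then, since $\nu-1\ge\gamma$, the integral is at least
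$$\int_0^\tau(1-e^{-\gamma\xi})\,d\xi\ge\tfrac14\min\{\tau,\gamma\tau^2\}.$$
Thus $\tau\le\max\{16/n,4/\sqrt{\gamma n}\}\le\sigma$.

The second term of (5.3), together with (5.2) and $Q\|w\|\le6$, gives the third inequality in (5.7). All its summands are nonnegative, and $Q\ge\frac12$. The summand with $i=m+1$ therefore gives the fourth inequality.

*Step 2: a variational inequality.* The triple $(\theta,z,w)$ satisfies $z=[w,y]_\beta$ for some $\beta\in[0,1]$, and $D(z,y)\le t$. Put $\chi=\theta+\beta-\theta\beta\ge\beta$. If $\chi=0$, then $w=z$ is the zero $Ev^K$, which contradicts (5.7). So $\chi>0$.

Since $(1-\theta)\nabla h(z)-\nabla h(w)\in\lambda Aw$, we have $\kappa\nabla h(y)-\nabla h(w)\in sAw$, where $s=\lambda/\chi$ and $\kappa=(1-\theta)\beta/\chi\in[0,1]$. For plain queries $\kappa=1$. Thus
$$\langle p-\kappa q+sF(u),u'-u\rangle\ge0\qquad\text{for all }u'\in\Sigma.\tag{5.8}$$

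Let $k>m$ with $u_k>0$. Take for $u'$ the vector $u$ with its coordinates $i\ge k$ set to zero. Then (5.5) and (5.8) give
$$0<p_k\le sc_{k-1}(u_{k-1}-\zeta).$$
Suppose now, for a contradiction, that $u_{m+3}>0$. The choice $k=m+3$ gives $u_{m+2}>\zeta$. Hence $\|w\|\ge u_1>\zeta$ and $P\ge\zeta$. By (5.2), the choice $k=m+2$ gives
$$\frac P{2K}\le sc_{m+1}u_{m+1}.\tag{5.9}$$
If $\beta\ge\beta_0$, then $s\le\lambda/\beta_0$, and (5.9) contradicts the choice of $c_0$. So (5.4) applies, and $D(w,y)\le2t$.

*Step 3: an upper bound on $s$.* Let $j\ge0$ be the last index with $u_j=1$. By Step 1, $j\le m$. Multiplying the coordinates $i>j$ of $u$ by a number slightly larger than $1$ gives a point of $\Sigma$. Hence (5.5) and (5.8) yield
$$\tfrac12sc_ju_{j+1}\le\sum_{i>j}(p_i-\kappa q_i)u_i.\tag{5.10}$$

Suppose first that $j=0$. Since $h,h^*\ge0$, we have $-\langle\nabla h(y),w\rangle\le D(w,y)\le2t$. The right side of (5.10) is then at most $P\|w\|+2t\le4P$. Therefore
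$$sc_{m+1}u_{m+1}\le\frac{sc_0u_1}{20K}\le\frac{2P}{5K},$$
which contradicts (5.9).

So $j\ge1$, and (5.7) holds. In the anchored case, (5.1) gives $u_{m+1}\le\zeta<u_{m+2}$, which is impossible.

In the plain case $\kappa=1$. For $j<i\le m$ we have $p_i-q_i\le\sigma P/K+(l_iQ-q_i)$, and for $i>m$ we have $p_i-q_i\le2(l_iQ-q_i)$. Thus (5.7) and (5.10) give
$$sc_ju_{j+1}\le\frac{2\sigma P(m-j)}Ku_{j+1}+12t.$$
Multiply this by $c_{m+1}u_{m+1}/(c_ju_{j+1})\le1$, and use
$$(m-j)\frac{c_{m+1}}{c_j}\le(m-j)(1-2\zeta)^{m-j}\le\frac1{2\zeta}.$$
By (5.7) and (5.1), we obtain
$$sc_{m+1}u_{m+1}\le\frac{\sigma Pu_{m+1}}{\zeta K}+12t\le\frac PK\Big(\frac14+\frac{12}{50}\Big)<\frac P{2K}.$$
This again contradicts (5.9). □

### 5.3. Proof of Theorem 5.1

Choose $\mathbf e_1$ arbitrarily. When the method presents its $k$-th center $y_k$, choose $\mathbf e_{2k}$ and $\mathbf e_{2k+1}$ orthogonal to the corresponding blocks of $y_1,\dots,y_k$.

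Consider any choice of the remaining vectors with the same orthogonality property. By Lemma 5.2 with $m=2k-1$, every returned $w$ vanishes beyond block $2k+1$. Two such choices are related by a blockwise orthogonal map that is the identity on the first $2k+1$ blocks and fixes $y_k$. This map preserves $h$ and conjugates the two operators, so it maps one answer onto the other. It also fixes every returned $w$ and every $z=[w,y_k]_\beta$. The two answers therefore coincide, and we give this common answer to the method.

After the output $\hat x$ is produced, choose the remaining vectors, which include $\mathbf e_K$, orthogonal to the corresponding blocks of $y_1,\dots,y_N,\hat x$. All these choices are possible because $N+1<K$. The resulting operator is consistent with every answer given.

If $\hat x\notin E\Sigma$, large normal vectors at the Euclidean projection of $\hat x$ onto $E\Sigma$ show that $\operatorname{gap}(\hat x)=\infty$. Otherwise $\hat x=E\hat u$ with $\hat u_K=0$, so $\hat u$ is a convex combination of $v^0,\dots,v^{K-1}$. Then (5.6) gives
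$$\operatorname{gap}(\hat x)\ge\frac{c_{K-1}}2\ge\frac{c_0\,e^{-4\zeta K}}{40K}>\frac{c_0\sqrt\varepsilon}n\ge\varepsilon c_0.$$
Finally, since $0\in\Sigma$, every $b\in A(Eu)$ satisfies $\langle b,-Eu\rangle\le-\langle F(u),u\rangle\le c_0$, by (5.5). Hence $\operatorname{gap}(x_0)\le c_0$. □

## 6. Selecting the Implicit Parameters

Neither method requires an outer line search over ball steps.

*Prescribed anchors.* The map $J_\lambda[\cdot,x_0]_\theta$ is the Bregman resolvent, with parameter $\lambda$, of the maximal monotone operator
$$A_\theta=(1-\theta)^{-1}\big(A+\tfrac\theta\lambda\partial g\big).$$
For $\theta>0$, its only zero is $J_{\lambda/\theta}x_0$. Put $m=\lceil\sqrt{nL}\rceil$, $\mu_j=s_0e^{jL/m}$ and $y_j=J_{\mu_j}x_0$. For $j=1,\dots,m$, run (1.1) on $A_{\lambda/\mu_j}$ with radius $t$, starting from $y_{j-1}$. By Proposition 2.3(ii) and Lemma 2.2(ii), it reaches $y_j$ within
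$$1+\frac L{mt}\big(g(y_j)-g(y_{j-1})\big)$$
steps. The total, including the initial step, is at most $2+2\sqrt{nL}$. By (2.5) and (3.2), $\operatorname{gap}(y_m)\le\varepsilon\operatorname{gap}(x_0)$.

*The step (4.1).* Put $\beta=\lambda/(\eta M_k)$. By (2.1) and the proof of Proposition 2.3(i), every solution of the single fixed-point problem $z=\Pi_{B_t(x_k)}([J_\lambda z,x_k]_\beta)$ is a plain step satisfying (4.1).

## 7. Minimization and the Euclidean Case

**Corollary 7.1.** *Let $A=\partial f$ with $f$ proper, closed and convex. Under the respective assumptions of Theorems 3.1 and 4.1, and within the same numbers of steps, one obtains $\hat x$ with $f(\hat x)-\min f\le\varepsilon(f(x_0)-\min f)$.*

*Proof.* Unless a zero has been reached, take $y=x^*$ in (3.2) or (4.8). The subgradient inequality and convexity give $f(\hat x)-\min f\le\varepsilon t/s_0$. By (2.5), $t/s_0\le\langle a_0,x_0-w_0\rangle\le f(x_0)-\min f$. □

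For $h=\frac12|\cdot|^2$, Method I thus has the order that [14] proves for the unmodified ball-proximal method. For monotone operators, however, the iterates of (1.1) do not have this rate.

To see this, take $X=\mathbb C$, $Ax=\mathrm i\omega x$ with $\omega>0$, $|x_0|=1$ and $R=2$. Then $\operatorname{gap}(x)\ge\omega|x|$ and $\operatorname{gap}(x_0)=2\omega$. In a nonterminal step from $x$ to $z$, we have $|z|\le1$, and $x-z$ is a positive multiple of $\mathrm iz/(1+\mathrm i\lambda\omega)$. Hence $\langle x-z,z\rangle\le\lambda\omega\sqrt{2t}$, and $|x|^2\le|z|^2+3t$ when $\omega$ is small. The last inequality also holds in a terminal step. So $|x_k|^2\ge1-6k/n$, and
$$\operatorname{gap}(x_k)\ge\tfrac14\operatorname{gap}(x_0)\qquad\text{for all }k\le n/8.$$

## 8. Discussion and Conclusion

For $\varepsilon\le n^{-2}$, the worst-case deterministic complexity of monotone inclusions over Bregman balls is of order
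$$\min\{n,\sqrt{nL}\}\qquad\text{and}\qquad\min\{n,\gamma^{1/4}n^{3/4}\sqrt L\},$$
for anchored steps under (H0) and for plain steps under (H0) and (H$_\gamma$), respectively. Taking $\gamma=n$ in Theorem 5.1 shows that plain steps cannot improve the order $n$ of [6] without some condition on the kernel.

The argument around (2.4) uses only the inequality $D(v,w)\le D(v,z)$. It therefore also proves the inequality asked for in [6, Section 7], for every Bregman-nonexpansive self-map of $U$ and each of its fixed points.

Our bounds count exact ball steps and say nothing about the cost of solving one. The lower bounds use kernels close to a power of an $\ell_1$-type norm, in a dimension that grows with $n$. They do not exclude smaller exponents for a particular kernel or a smaller class of operators, as in [4, 5], and they do not cover randomized methods.
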